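# Ambiguous Persuasion without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how much of ambiguous persuasion (Beauchêne, Li and Li, 2019; Cheng, 2021) survives when the sender cannot commit. Both players are maxmin, update prior by prior, and plan consistently. With finitely many states and a regular receiver (for instance, generic payoffs on finitely many actions), every commitment outcome is a limit of outcomes of one-message cheap talk, provided the players first see correlated payoff-irrelevant signals. The priors on these signals have full support and can be arbitrarily close in total variation. If the sender's payoff is also state independent, independent private urns and three rounds of talk approach the concavification value. In the quadratic Crawford–Sobel game on $[0,1]$ with a positive, continuous, log-concave density, private urns and finite conversations approach full revelation for every bias below $1/4$, which is the best constant for this class of densities. The equilibria with private urns use weakly dominated messages.

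## 1 Introduction

Beauchêne, Li and Li (2019) (BLL) show that a sender can gain by committing to an ambiguous information structure when the receiver has maxmin preferences (Gilboa and Schmeidler, 1989) and updates prior by prior (Pires, 2002). Cheng (2021) expresses her value as a concave closure $\hat v(p_0)$, using a construction with two steps. The sender first runs an experiment. She then dilates each posterior into a set by means of synonymous messages.

The second step needs no commitment, because synonyms lead to the same action. The first step does, and in Bayesian models this commitment is hard to replace. If the sender's payoff is state independent, cheap talk of any length yields only the quasiconcave envelope of her value function (Lipnowski and Ravid, 2020). A mediator then attains the commitment value only if cheap talk already does (Corrao and Dai, 2026, Theorem 2).

I show that commitment can be replaced by dilating the *sender's* beliefs as well. There are three results.

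1. With finitely many states and a regular receiver, one-message cheap talk preceded by ambiguous extraneous signals has, up to closure, the same outcomes as ambiguous persuasion. The sender's preferences are arbitrary.
2. If her payoff is also state independent, the signals need not be correlated. Two players with their own Ellsberg urns approach $\hat v(p_0)$ in three rounds.
3. In the quadratic game of Crawford and Sobel (1982) with a positive, continuous, log-concave density on $[0,1]$, two such players approach full revelation whenever the bias is below $1/4$. For every bias above $1/4$ this fails for some density in the class.

The closest earlier work is Kellner and Le Quement (2018). There the sender alone has an urn and speaks once, and this Pareto improves on the standard influential equilibria. She faces no ambiguity about the response, so the usual truth-telling constraints still apply. With a uniform state and bias $b<1/2$, these constraints cost the receiver at least $b^2(1-4b/3)$ even if he can commit, and the best Bayesian mediator leaves him a loss of $b(1-b)/3$ (Goltsman et al., 2009). The third result brings the loss arbitrarily close to zero for $b<1/4$, with no mediator and no commitment.

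Several ingredients are borrowed. Dilation is studied by Seidenfeld and Wasserman (1993), and its use through synonyms is due to BLL and Cheng (2021). Bose and Renou (2014), Di Tillio, Kos and Messner (2017), and de Castro, Liu and Yannelis (2017) use ambiguity to relax truth-telling under a committed designer. Urns as strategies appear in Riedel and Sass (2014), and ambiguous correlation devices in Grant and Stauber (2022). I also use the coding idea of Forges (1985) and the jointly controlled lotteries of Aumann and Maschler (1995).

The results concern what some equilibrium can achieve. Like those of BLL, they rest on the dynamic inconsistency of prior-by-prior updating; see Cheng et al. (2024) for dynamically consistent receivers. Ambiguity is small ex ante but large after conditioning. Finally, the last two results use posteriors under which the opponent is sure to end the discussion, so some messages are weakly dominated given the continuation play. The first result is free of this feature, and Section 3.4 shows that full-support priors cannot deliver the second.

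Section 2 gives the model and the theorems. Section 3 builds the equilibria and contains the proofs.

## 2 The Main Results

### 2.1 Setup

The state $\omega$ lies in a finite set $\Omega$ and has a full-support distribution $p_0$. The receiver (he) chooses from a compact metric space $A$. He and the sender (she) have continuous payoffs $u_R$ and $u_S$, extended linearly to mixed actions $f\in\Delta(A)$ and beliefs $p\in\Delta(\Omega)$. For a nonempty set $P$ of beliefs, let
$$\bar f(P)=\arg\max_{f\in\Delta(A)}\ \inf_{p\in P}u_R(f,p).$$
Replacing $P$ by its closed convex hull does not change $\bar f(P)$.

Call $f$ *inducible at* $p$ if $f\in\bar f(P)$ for some $P\ni p$. Let $v(p)$ be the supremum of $u_S(f,p)$ over such $f$.

A *plan* is a finite family $(\tau_m,p_m,f_m)_{m\in M}$ with $\tau_m>0$, $\sum_m\tau_mp_m=p_0$, and $f_m$ inducible at $p_m$. Its experiment is $\pi(m|\omega)=\tau_mp_m(\omega)/p_0(\omega)$. Its *outcome* is the map $\omega\mapsto\sum_m\pi(m|\omega)f_m$. Limits of outcomes are weak limits, taken state by state.

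In the terms of Cheng (2021), a plan records a verifiably Bayes plausible distribution, a verifying selection and the receiver's response. I call outcomes of plans *commitment outcomes*. Theorem 2.1 of that paper says that the sender's value with commitment is the concave closure
$$\hat v(p_0)=\sup_{\text{plans}}\ \sum_m\tau_mu_S(f_m,p_m).$$

The receiver is *regular* if one of the following holds.

- (a) Every mixed action that is a best response to some belief is a best response to some full-support belief.
- (b) He has a unique best response to every belief.

For finite $A$, condition (a) holds for generic payoffs, since the best-response polyhedron is then simple. Condition (b) covers strictly concave problems.

### 2.2 Conversations

The sender observes $\omega$. A *conversation* has finitely many rounds. At the start of each round, each player privately observes a signal from a finite set. Both then send public messages simultaneously, from finite sets that may depend on the public history $h$. A singleton message set means silence. After the last round the receiver acts.

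Write $x$ and $y$ for the signal sequences of the sender and the receiver. They are independent of the state and unaffected by messages. Their joint law belongs to a commonly known set $\Theta$ of priors. The *diameter* of $\Theta$ is measured in total variation. The players have *private urns* if
$$\Theta=\{\xi\otimes\eta:\ \xi\in\Xi,\ \eta\in H\}$$
for sets $\Xi$ and $H$ of laws of $x$ and $y$.

Fix behavior strategies. Let $\sigma(h|\omega,x)$ and $\rho(h|y)$ be the products of the probabilities of each player's messages along $h$. At an information set with history $h$, the sender's posteriors come from the weights $\theta(x,y)\rho(h|y)$, and the receiver's from the weights $p_0(\omega)\theta(x,y)\sigma(h|\omega,x)$. For each $\theta\in\Theta$, the weights are restricted to the player's own signals so far and are normalized if they are not all zero.

The strategies form an *equilibrium* if the following hold at every information set whose own signals are possible under some prior.

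- There is at least one posterior. Thus no message is unused, and no off-path beliefs are needed.
- The prescribed mixed move maximizes the player's worst expected payoff over these posteriors, with all later moves as prescribed.

This is consistent planning (Siniscalchi, 2011). Players may deviate to mixed moves in order to hedge. An equilibrium is *unambiguous* if its outcome is the same under every prior.

### 2.3 The Concavification without Commitment

**Theorem 2.1.** *Let $\Omega$ be finite and the receiver regular.*

*(i) Under every prior, the outcome of any equilibrium of any conversation is a commitment outcome.*

*(ii) Every commitment outcome is a limit of outcomes of unambiguous equilibria in which the sender sends one message and the receiver is silent. The sets $\Theta$ can be chosen finite, with full-support priors and with diameters tending to zero.*

*In particular, the supremum of the sender's equilibrium payoffs is $\hat v(p_0)$.*

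If each $f_m$ is a best response to $p_m$, the proof gives the receiver a single posterior about the state after each message. So the value of Kamenica and Gentzkow (2011) can be approached even if only the sender is ambiguity averse.

**Theorem 2.2.** *Let $\Omega$ be finite, the receiver regular, and $u_S$ independent of the state. Then $\hat v(p_0)$ is the supremum of the sender's payoffs over unambiguous equilibria of three-round conversations with private urns. The diameter of $\Theta$ can be taken arbitrarily small.*

### 2.4 Full Revelation

Now let $\Omega=A=[0,1]$, $u_R=-(a-\omega)^2$ and $u_S=-(a-\omega-b)^2$, with $b>0$. The definitions extend directly, with measurable strategies.

**Theorem 2.3.** *Let $p_0$ have a continuous, strictly positive, log-concave density on $[0,1]$.*

*(i) Suppose $b<1/4$. For every $\delta>0$, some conversation with private urns of diameter below $\delta$ has an unambiguous equilibrium with $\mathbb E[(a-\omega)^2\mid\omega]<\delta$ in every state.*

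*(ii) Suppose $b>1/4$ and the mean of $p_0$ exceeds $\max\{1/2,\ 3/2-2b\}$. Then $\mathbb E[(a-\omega)^2]$ is bounded away from zero over all conversations with private urns, all equilibria and all priors.*

For every $b>1/4$, a density proportional to $e^{s\omega}$ with $s$ large satisfies the condition in (ii). So the constant $1/4$ cannot be raised.

In the equilibria constructed for all three theorems, each message that a player uses is optimal on its own. No speaker has to be bound by a coin toss.

## 3 The Construction

### 3.1 Witnesses

All incentive checks use the following *saddle test*. A move is maxmin optimal if it is a best response to one posterior, and pays at least as much under every other posterior as under that one. Indeed, the worst case of any other move is at most its payoff under that posterior.

**Definition 3.1.** A belief $q$ is a *witness* for $f$ at $p$ if $f$ is a best response to $q$ and $u_R(f,q)\le u_R(f,p)$. The action $f$ is *enforceable at* $p$ if it has a witness $q$ with
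$$p=\lambda q+(1-\lambda)q'\qquad\text{for some belief $q'$ and some }\lambda\in(0,1).\tag{3.1}$$

In that case $u_R(f,q')\ge u_R(f,q)$. By the saddle test,
$$f\in\bar f(P)\quad\text{whenever } q\in P\subseteq[q,q'].\tag{3.2}$$
If $\Omega$ is finite and $p$ has full support, every witness satisfies (3.1) for small $\lambda$.

**Lemma 3.2.** *Let $\Omega$ be finite and let $P$ be closed and convex. Some $q\in P$ is a witness for every $f\in\bar f(P)$ at every $p\in P$. Hence $f$ is inducible at $p$ if and only if it has a witness at $p$.*

*Proof.* By the minimax theorem there is $q\in P$ such that, for every $f\in\bar f(P)$,
$$\max_{f'}u_R(f',q)=\min_{p\in P}u_R(f,p).$$
The left side is at least $u_R(f,q)$ and the right side is at most $u_R(f,q)$. So both equal it, which proves the first claim. Conversely, if $q$ is a witness for $f$ at $p$, then $f\in\bar f(\{p,q\})$ by the saddle test. ∎

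Call a plan *interior* if each $p_m$ has full support and each $f_m$ has a full-support witness at $p_m$.

**Lemma 3.3.** *If $\Omega$ is finite and the receiver is regular, every commitment outcome is a limit of outcomes of interior plans.*

*Proof.* Fix a plan and a small $\delta>0$.

Under (a), let $f_m$ be a best response to a full-support belief $\tilde q_m$. Mix both $p_m$ and its witness with weight $\delta$ on $\tilde q_m$. The witness property is preserved.

Under (b), take a closed convex $P\ni p_m$ with $f_m\in\bar f(P)$. Lemma 3.2 gives $\bar f(P)=\{f_m\}$. Put $\tilde q_m=p_0$ and replace $f_m$ by the maxmin action for $(1-\delta)P+\delta p_0$. This action tends to $f_m$ by the maximum theorem. By Lemma 3.2 it has a full-support witness at $(1-\delta)p_m+\delta p_0$.

In both cases, give weight $(1-\sqrt\delta)\tau_m$ to the posterior $(1-\delta)p_m+\delta\tilde q_m$. The unused part of $p_0$ has mass $\sqrt\delta$ and is at least $\sqrt\delta\,p_0-\delta\sum_m\tau_m\tilde q_m$. It is therefore strictly positive for small $\delta$. Make it one more posterior, with a best response to it as the action. Now let $\delta\to0$. ∎

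### 3.2 Dilating the Beliefs of Both Players

The receiver will hold a secret dictionary, and the sender a script written in that dictionary. A further signal makes her fear that almost all words have the same bad meaning.

*Proof of Theorem 2.1.* For (i), fix a prior. Index a plan by the pairs $(y,h)$ that have positive probability, with $h$ terminal. The conditional law of the state given $(y,h)$ is one of the receiver's beliefs there. So his action is inducible at it.

For (ii), Lemma 3.3 lets me fix an interior plan, which I implement exactly. Write $p_m=\lambda_mq_m+(1-\lambda_m)q_m'$ as in (3.1), with $q_m$ and $q_m'$ of full support.

*Step 1: dictionaries and scripts.* Let
$$c=\frac{1}{2|M|}\Big(\min_{m,\omega}\pi(m|\omega)\Big)^{|\Omega|}.$$
Take a set $W$ of $n|M|$ words, where $n\ge2$ and $2/|W|<c$. A *dictionary* is a map $y:W\to M$ that takes each value at least twice. It is *balanced* if it takes each value $n$ times. A *script* is a map $x:\Omega\to W$.

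Define a law $\theta_0$ as follows. With probability $1-\zeta$ the dictionary is uniform among balanced ones, and with probability $\zeta$ it is uniform among all. Given $y$, the coordinates of $x$ are independent, with
$$\theta_0(x(\omega)=w\mid y)=\frac{\pi(y(w)|\omega)}{|y^{-1}(y(w))|}.$$
The sender sees $x$ and says $x(\omega)$. The receiver sees $y$ and answers the word $w$ with $f_{y(w)}$. This gives the outcome of the plan.

For balanced $y$, the number $n^{|\Omega|}\theta_0(x|y)$ lies between $2c|M|$ and $1$. When $\zeta=0$, the meaning $y(w)$ is uniform a priori, so $\theta_0(y(w)=m\mid x)\ge2c$. Fix $\zeta>0$ so small that
$$\theta_0(y(w)=m\mid x)\ge c\qquad\text{for all }x,w,m.\tag{3.3}$$
The law $\theta_0$ now has full support.

*Step 2: the beliefs to be induced.* For each $m$, choose a full-support law $\beta_m$ on dictionaries that is invariant under permutations of $W$ and satisfies
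$$\beta_m(y(w)=m')<c\qquad\text{for all }m'\neq m.\tag{3.4}$$
To obtain one, start from the uniform law on dictionaries in which each $m'\ne m$ occurs exactly twice. It gives probability $2/|W|$ in (3.4). Then mix in a little of the uniform law on all dictionaries.

For each word $w$ and dictionary $y$, define a full-support law $\gamma_w(\cdot|y)$ on scripts. Put $m=y(w)$. The law is the same product law as $\theta_0(\cdot|y)$, except for how the probability $\pi(m|\omega)$ is divided among the words meaning $m$. The fraction $\lambda_mq_m(\omega)/p_m(\omega)$ goes to $w$, and the rest is split evenly among the others.

*Step 3: the priors.* The sender also sees a tag $k\in\{1,\dots,K\}$, and the receiver sees a tag $k'$. For tags $j,j'$, set
$$g_{m,j}(j|x,y)=\frac{\beta_m(y)}{K\theta_0(y|x)},\qquad g'_{w,j'}(j'|x,y)=\frac{\gamma_w(x|y)}{K\theta_0(x|y)}.$$
Each kernel spreads its remaining probability evenly over the other tags. For large $K$, all these probabilities are positive. Let $\Theta$ consist of the laws
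$$\theta_0(x,y)\,g_{m,j}(k|x,y)\,g'_{w,j'}(k'|x,y)$$
for all $m,j,w,j'$.

Each kernel is within $O(1/K)$ of the uniform law in total variation, so $\Theta$ has diameter $O(1/K)$. The strategies ignore tags, and $(x,y)$ has law $\theta_0$ under every prior. Hence the outcome is unambiguous.

The sender's posteriors about $y$ are the laws $\beta_m$, which arise when $j=k$, and the laws
$$\frac{K\theta_0(\cdot|x)-\beta_m}{K-1}.\tag{3.5}$$
Before the message, the receiver's posteriors about $x$ are the laws $\gamma_w(\cdot|y)$ and the laws
$$\frac{K\theta_0(\cdot|y)-\gamma_w(\cdot|y)}{K-1}.\tag{3.6}$$

*Step 4: the sender's incentives.* Fix $\omega$, and let $m$ minimize $u_S(f_m,\omega)$. Take $K$ large. By (3.3) and (3.4), every belief of the form (3.5) makes each meaning $m'\ne m$ of the word $x(\omega)$ more likely than $\beta_m$ does. It therefore gives that word at least the payoff that $\beta_m$ gives it.

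So the worst case of the word $x(\omega)$ is attained at one of the permutation-invariant laws. Under such a law all words pay the same. The saddle test applies.

*Step 5: the receiver's incentives.* Suppose he hears $w$, and let $m=y(w)$. Consider the joint probability of the state and this word, as a vector indexed by states. Under $\theta_0(\cdot|y)$ it is a positive multiple of $p_m$. Under $\gamma_{w'}(\cdot|y)$ it is a positive multiple of

- $q_m$, if $w'=w$;
- $q'_m$, if $w'$ is another word meaning $m$;
- $p_m$, otherwise.

Since $0<\lambda_m<1$, under (3.6) it is a positive combination of $q_m$ and $q'_m$ for large $K$. His beliefs about the state thus lie in $[q_m,q_m']$ and include $q_m$. By (3.2), $f_m$ is optimal. ∎

### 3.3 Private Urns and Mutual Veto

An *alarm* is an urn with $K\ge3$ balls numbered modulo $K$. Exactly one ball is red and the others are white. There is one prior for each possible number of the red ball. The owner privately draws one ball and sees its number and color.

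The draw is red with probability $1/K$ under every prior, and any two priors are at distance $2/K$. Yet once the owner announces the number, the listener has one posterior under which the ball is surely red. Under all his other posteriors it is surely white.

Each player's private urn will be a product of alarms, with all combinations of priors allowed. Each ball is drawn in the round in which it is first used.

An alarm also performs the second step of Cheng's construction. Suppose that all the receiver's beliefs about the state equal $p$, and that (3.1) holds. In the *dilating announcement*, the sender draws from a fresh alarm and gets ball $k$. If it is white, she says $k$. If it is red, she says $k$ with probability $\lambda\frac{dq}{dp}(\omega)$, and $k+1$ otherwise. After hearing $k$, the receiver's belief about the color and the state is
$$\begin{cases}(\text{red},q)&\text{if the red ball is }k,\\ \text{a mixture of }(\text{red},q')\text{ and }(\text{white},p)&\text{if the red ball is }k-1,\\ (\text{white},p)&\text{otherwise.}\end{cases}\tag{3.7}$$
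By (3.2), any action enforceable at $p$ can in this way be made optimal after every announcement. The sender is then indifferent among announcements. I say that she *enforces* the action.

*Proof of Theorem 2.2.* The upper bound is Theorem 2.1(i).

Let $f^*\in\bar f(\Delta(\Omega))$. By Lemma 3.2, one belief $q^*$ is a witness for $f^*$ at every belief. Put $\underline u=u_R(f^*,q^*)$, so that $u_R(f^*,p)\ge\underline u$ for all $p$.

By Lemma 3.3, take a plan with full-support posteriors and payoff close to $\hat v(p_0)$. Replace $f_m$ by $f^*$ whenever $u_S(f_m)<u_S(f^*)$. The result is a plan with a weakly higher payoff, in which $u_S(f_m)\ge u_S(f^*)$ for all $m$. Both $f_m$ and $f^*$ are enforceable at $p_m$.

The conversation runs as follows.

1. The receiver draws a ball and announces its number. The sender draws a ball and makes the dilating announcement with $p=p_0$ and $q=q^*$.
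2. The receiver says *stop* if his ball is red and *go* otherwise. Simultaneously, the sender says *stop* if her ball is red, and otherwise reports $m$ with probability $\pi(m|\omega)$.
3. If she said *stop*, nothing more is said and he plays $f^*$. If she reported $m$, she enforces $f_m$ after *go* and $f^*$ after *stop*.

Under every prior and in every state, the plan is carried out with probability $(1-1/K)^2$, and otherwise $f^*$ is played. The diameter is at most $6/K$. It remains to check incentives.

*Final actions.* After the sender's *stop*, the receiver's beliefs are $q^*$ and $q'$ by (3.7). So $f^*$ is optimal. A report $m$ shows that her first ball was white. All his beliefs then equal $p_m$, and enforcement applies.

*Rounds 1 and 3.* These announcements do not affect the action, so every announcement is optimal.

*The sender in round 2.* Under the posterior that the receiver's ball is red, all her moves pay $u_S(f^*)$. Under any other posterior, all her moves pay at least this much. The saddle test applies.

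*The receiver in round 2.* Under $(\text{red},q^*)$, both of his moves pay $\underline u$. Under $(\text{red},q')$, both pay $u_R(f^*,q')\ge\underline u$. Under $(\text{white},p_0)$, *stop* pays $u_R(f^*,p_0)\ge\underline u$ and *go* pays $\sum_m\tau_mu_R(f_m,p_m)$. If $q_m$ is a witness for $f_m$ at $p_m$, then
$$u_R(f_m,p_m)\ge u_R(f_m,q_m)\ge u_R(f^*,q_m)\ge\underline u.$$
So both moves pass the saddle test. Letting $K\to\infty$ completes the proof. ∎

### 3.4 Limits of Private Urns

The next result adapts the securability argument of Lipnowski and Ravid (2020). Part (i) also holds for $\Omega=[0,1]$.

**Proposition 3.4.** *Consider any equilibrium with private urns.*

*(i) Let $C$ be a convex set of beliefs with $p_0\notin C$. Under every prior, the sender's payoff in state $\omega$ is at least*
$$c(\omega)=\inf\{u_S(f,\omega):\ f\text{ is inducible at some }p\notin C\}.$$

*(ii) Suppose the receiver observes no signals and $u_S$ is state independent. If the sender's payoff is $U$, then $p_0$ is in the convex hull of $\{p:v(p)\ge U\}$.*

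*Proof.* Fix $\xi\in\Xi$. Let $p_h$ be the normalization of $p_0(\omega)\sum_x\xi(x)\sigma(h|\omega,x)$, when this is not zero. Because the urns are private, $p_h$ is one of the receiver's beliefs at $h$, whatever his signals. At a terminal $h$, his action is therefore inducible at $p_h$.

If the next messages are $s$ from the sender and $r$ from the receiver, the new belief does not depend on $r$. Call it $p_{hs}$. The belief $p_h$ is an average of the beliefs $p_{hs}$.

For (i), I claim that whenever $p_h\notin C$, the sender's continuation payoff at $h$ is at least $c(\omega)$ under each of her posteriors. This is clear at terminal histories. At any other such history, convexity of $C$ gives a message $s$ with $p_{hs}\notin C$.

Suppose she sends $s$. Any current posterior, conditioned on $r$ and on her next signal, is one of her posteriors at $(h,s,r)$. By backward induction, $s$ pays at least $c(\omega)$ under every current posterior. Her optimal move does so too. The claim at the empty history gives (i).

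For (ii), backward induction shows that the sender's continuation payoff depends only on $h$, and satisfies
$$U(h)=\max_s\sum_r\Pr(r|h)\,U(h,s,r).$$
Every message is used, so every $s$ attains the maximum. Each $s$ thus has a successor with $U(h,s,r)\ge U(h)$. Following these successors writes $p_0$ as an average of terminal beliefs $p_h$ with $v(p_h)\ge U(h)\ge U$. ∎

**Example.** The state is good with probability $0.3$ and bad otherwise. Rejection pays both players $0$. Approval pays the receiver $1$ in the good state and $-1$ in the bad state. He is regular. By Lemma 3.2, a positive probability of approval is inducible at $p$ exactly when $p(\text{good})\ge1/2$.

*The receiver's urn is needed.* Let approval pay the sender $1$. Theorem 2.2 gives her the value $0.6$. If the receiver has no urn, she gets $0$ by part (ii), however long they talk.

*Private urns with full support are not enough.* Keep these payoffs, and let $\Theta$ be a finite set of full-support priors arising from private urns. Call a history *live* if it has a terminal extension $h$ at which some $y$ with $\rho(h|y)>0$ approves with positive probability.

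By backward induction, at a nonterminal live history some message pays the sender a positive amount under every posterior. A message with no live successor pays zero, so it would be unused. Hence every message at a live history has a live successor. If the empty history were live, we could keep choosing messages that do not raise $p_h(\text{good})$. We would reach a live terminal history at which approval is not inducible, a contradiction. So she gets $0$.

*State independence is needed.* Let approval pay the sender $-1$ in the good state and $2$ in the bad state. Then $\hat v(p_0)=0.3$. With private urns, apply part (i) to $C=\{p:p(\text{good})\ge1/2\}$. She gets at least $0$ in the good state, so approval never occurs there. By Theorem 2.1(i), it never occurs at all. This also shows that Theorem 2.1(ii) needs correlated signals.

### 3.5 Revelation in Small Steps

In the quadratic game $f^*$ is the action $1/2$, which some sender types prefer to full revelation. It cannot serve as the threat. Instead I release information slowly and move the threat along with the posterior.

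A *coin tree* is a complete binary tree of finite depth $D$. Each internal node carries a coin whose bias depends on the state, and the toss selects a child. Every node $t$ has positive probability, and $p_t$ is the posterior there. Each leaf carries an action enforceable at its posterior. Let $U_i(t,\omega)$ be player $i$'s expected payoff in state $\omega$ when the tree is followed from $t$.

A *threat* at an internal node $t$ is a lottery $Z_t$ over finitely many actions, with rational probabilities, such that for both children $t'$:

- (T1) each action in its support is enforceable at $p_{t'}$;
- (T2) $\inf_\omega\,[U_i(t',\omega)-u_i(Z_t,\omega)]>0$ for $i=S,R$.

**Proposition 3.5.** *Suppose every internal node has a threat. For all large $K$, there is an unambiguous equilibrium with private urns of diameter at most $(4D+2)/K$ in which, in every state, play follows the tree except with probability at most $2D/K$.*

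*Proof.* Each node $t$ takes two rounds. In the first, both players draw from fresh alarms and announce the numbers. In the second, each says *stop* if the ball is red and *go* otherwise. Whatever her color, the sender also reports a toss of the coin at $t$, which names a child $t'$.

If both say *go*, play moves to $t'$. At a leaf, the sender enforces the leaf's action.

If either says *stop*, they draw an action from $Z_t$. Each names a uniform residue modulo a common denominator of its probabilities, and the sum selects the action. The sender then enforces that action at $p_{t'}$. Silent rounds are inserted so that all branches have the same length.

The numbers and colors drawn at the nodes, and the residues, are independent of the state. So all the receiver's beliefs about the state at $t$ equal $p_t$, and enforcement applies at the end. Announced numbers do not affect the action. Neither player alone can change the law of the sum. Only the second round at each node remains to be checked.

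In that round, each player has a posterior under which the opponent surely stops. Under it, all of the player's moves yield $Z_t$. Under the other posteriors the opponent surely goes. Then *stop* again yields $Z_t$, while *go* leads to a child $t'$.

The later balls have not yet been drawn. Under every posterior, some later ball is red with probability at most $2D/K$. The continuation payoff at $t'$ is therefore within $O(D/K)$ of $U_i(t',\omega)$, uniformly in $\omega$. By (T2), for large $K$ it exceeds $u_i(Z_t,\omega)$ in every state. All moves pass the saddle test.

The colors have the same law under all priors, so the equilibrium is unambiguous. There are $2D+1$ alarms, which gives the bound on the diameter. ∎

To find threats I use three known bounds. Let a log-concave density on $[0,1]$ have mean $\mu$ and variance $V$.

- (F1) $V\le\min\{\mu,1-\mu\}^2$. A log-concave law on a half-line has increasing failure rate, so its coefficient of variation is at most one (Barlow and Proschan, 1975).
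- (F2) $V\le1/9$. This holds for every unimodal law on $[0,1]$ (Jacobson, 1969).
- (F3) If the density is $e^{-\omega^2/(2\kappa^2)}$ times a log-concave function, then $V\le\kappa^2$ (Brascamp and Lieb, 1976).

**Lemma 3.6.** *In the quadratic game, let $p$ have support $[0,1]$ and mean $\mu$.*

*(i) If $\mathbb E_p(a-\omega)^2<a(1-a)$, then $a$ is enforceable at $p$.*

*(ii) If $p$ has a log-concave density, every $a$ with $\left|a-\frac{1+2\mu}{4}\right|<\frac14$ is enforceable at $p$.*

*Proof.* (i) The hypothesis implies $0<a<1$. For small $d$, let $q$ be the mixture of $p(\cdot\,|\,[0,d])$ and $p(\cdot\,|\,[1-d,1])$ that has mean $a$. Then $a$ is the best response to $q$, and $dq/dp$ is bounded, which gives (3.1). As $d\to0$, $\mathbb E_q(a-\omega)^2$ tends to $a(1-a)$. So $q$ is a witness for small $d$.

(ii) We have $V\le\mu(1-\mu)/2$. This follows from (F2) if $1/3\le\mu\le2/3$, and from (F1) otherwise. Now apply (i), using the identity
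$$a(1-a)-\mathbb E_p(a-\omega)^2=\frac18-2\Big(a-\frac{1+2\mu}{4}\Big)^2+\frac{\mu(1-\mu)}2-V.\qquad ∎$$

At every such log-concave posterior, the enforceable actions therefore contain an open interval of length $1/2$. A fair lottery between points near its ends costs every type at least nearly $1/16$. Full revelation costs the sender $b^2$. This comparison is the source of the constant $1/4$.

*Proof of Theorem 2.3.* (i) Fix $r\in(b,1/4)$ and put $\kappa=1/4-r$. Fix $0<\varepsilon<\min\{r-b,\ 1/16\}$. Let $\phi(z)=\varepsilon+(1-2\varepsilon)z$, so that $|\phi(z)-z|\le\varepsilon$ on $[0,1]$.

The tree has two phases. The first consists of $\lceil\kappa^{-4}\rceil$ tosses with heads probability $\frac12+\kappa(\omega-\frac12)$. The second consists of $N$ tosses with heads probability $\omega$, where $N$ is chosen below. The leaf action is $\phi$ of the frequency of heads in the second phase. Every $p_t$ is log-concave with support $[0,1]$. Write $\mu_t$ and $V_t$ for its mean and variance.

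*Step 1: a wide lottery.* I claim that each toss moves the mean by at most $\kappa$. An outcome whose likelihood is affine in $\omega$ with slope $s$ moves the mean by $sV_t$ divided by the probability of that outcome.

In the first phase, $|s|=\kappa$, $V_t\le1/4$, and the probability is at least $3/8$. So the claim holds there.

Each first-phase likelihood $L$ satisfies $(-\log L)''=\kappa^2/L^2\ge\kappa^2$. These terms sum to at least $\kappa^{-2}$, so (F3) gives $V_t\le\kappa^2$ throughout the second phase. There the mean moves by $V_t/\mu_t$ or $V_t/(1-\mu_t)$. By (F1), each is at most $\sqrt{V_t}\le\kappa$.

Let $Z_t^{\rm wide}$ be the fair lottery on the two points $\frac{1+2\mu_t}4\pm r$. For either child $t'$, both points are within $r+\kappa/2<1/4$ of $\frac{1+2\mu_{t'}}4$. By Lemma 3.6(ii), this lottery satisfies (T1).

*Step 2: a narrow lottery.* The finitely many densities at the end of the first phase are positive and continuous. Let $B$ bound the ratio of maximum to minimum for each of them. It does not depend on $N$.

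Consider a node $t$ with $n\ge1$ second-phase tosses, of which $\ell$ are heads. Put $e_t=\phi(\ell/n)$. The density of $p_t$ is at most $B$ times the Beta$(\ell+1,n-\ell+1)$ density. That Beta law has variance at most $1/(4(n+3))$, and its mean is within $1/(n+2)$ of $\ell/n$. Hence
$$\mathbb E_{p_t}(\omega-\ell/n)^2\le B/n.$$

Choose $n_0$ with $1/n_0+\sqrt{B/n_0}\le\varepsilon/2$, and require $N\ge n_0$. Suppose $n\ge n_0$ and $|a-e_t|\le\varepsilon/2$. One more toss changes the frequency by at most $1/n$. So, under $p_t$ and under the posterior of either child,
$$\big(\mathbb E(a-\omega)^2\big)^{1/2}\le\tfrac32\varepsilon+\tfrac1n+\sqrt{B/n}\le2\varepsilon.$$
Also $a\in[\varepsilon/2,1-\varepsilon/2]$, so $a(1-a)\ge\varepsilon/4>4\varepsilon^2$. By Lemma 3.6(i), $a$ is enforceable at these posteriors.

In particular, the leaf actions are enforceable. For $n\ge n_0$, the fair lottery $Z_t^{\rm narrow}$ on $e_t\pm\varepsilon/2$ satisfies (T1).

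*Step 3: the threats.* At an internal node $t$, put $\alpha=n/N$. Before any second-phase toss, put $n=0$ and $e_t=1/2$. Define
$$Z_t=\begin{cases}Z_t^{\rm wide}&\text{if }n<n_0,\\ \alpha Z_t^{\rm narrow}+(1-\alpha)Z_t^{\rm wide}&\text{if }n\ge n_0.\end{cases}$$
Only (T2) remains. Fix $\omega$, and let $z\in\{\omega,\omega+b\}$ be either player's ideal action. Every action is within $5/4$ of $z$.

Starting from $t$, the leaf action has mean $\alpha e_t+(1-\alpha)\phi(\omega)$. Starting from either child, its mean differs from this by at most $1/N$, and its variance is at most $1/(4N)$. By convexity, the player's expected loss from either child is at most
$$\alpha(e_t-z)^2+(1-\alpha)(b+\varepsilon)^2+\frac3N.\tag{3.8}$$

If $n<n_0$, the bound (3.8) is at most $(b+\varepsilon)^2+(2n_0+3)/N$, while the loss from $Z_t$ is at least $r^2$. If $n\ge n_0$, the loss from $Z_t$ is at least
$$\alpha\big[(e_t-z)^2+\varepsilon^2/4\big]+(1-\alpha)r^2.$$
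This exceeds (3.8) by at least $\min\{\varepsilon^2/4,\ r^2-(b+\varepsilon)^2\}-3/N$. Since $b+\varepsilon<r$, condition (T2) holds at every node once $N$ is large.

Proposition 3.5 now gives an unambiguous equilibrium with
$$\mathbb E[(a-\omega)^2\mid\omega]\le\varepsilon^2+\frac1{4N}+\frac{2D}K\qquad\text{for all }\omega.$$
Choose $\varepsilon$ small, then $N$ large, then $K$ large.

(ii) An inducible action is pure, because replacing a nondegenerate lottery by its mean raises the receiver's payoff by the same positive amount under every belief. The action $1/2$ guarantees him $-1/4$. So any $a$ inducible at $p$ satisfies $|a-\mathbb E_p\omega|\le1/2$.

Let $\mu_0$ be the mean of $p_0$, and apply Proposition 3.4(i) with $C=\{p:\mathbb E_p\omega<\mu_0\}$. In every equilibrium and under every prior,
$$\mathbb E[(a-\omega-b)^2\mid\omega]\le d(\omega)^2,\qquad\text{where } d(\omega)=\max_{a\in[\mu_0-1/2,\,1]}|a-\omega-b|.$$

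By hypothesis, the interval $I=(\max\{0,1-2b\},\ \mu_0-1/2)$ is nonempty. For $\omega\in I$ we have $[\mu_0-1/2,1]\subset(\omega,\omega+2b)$, so $d(\omega)<b$. The triangle inequality in $L^2$ gives $\mathbb E[(a-\omega)^2\mid\omega]\ge(b-d(\omega))^2$. The receiver's loss is therefore at least
$$\int_I(b-d(\omega))^2\,dp_0(\omega)>0,$$
which depends only on $b$ and $p_0$. ∎
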